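\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{assumption}{\bf Assumption}
\newtheorem{remark}{\bf Remark}
\newtheorem{theorem}{\bf Theorem}
\newtheorem{lemma}{\bf Lemma}
\newtheorem{proposition}{\bf Proposition}
\newtheorem{problem}{\bf Problem}
\newtheorem{corollary}{\bf Corollary}

\newcommand{\norm}[1]{\|#1\|}
\newcommand{\mat}[1]{\begin{bmatrix}#1\end{bmatrix}}
\newcommand{\REAL}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\eps}{\varepsilon}
\newcommand{\fin}{\hfill$\diamond$}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\per}{per}

\begin{document}

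\title{Finite Sample Analysis of Stochastic System Identification\\ without Stability}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we study the identification of a linear system and its Kalman filter from one trajectory of $N$ outputs, when the system is driven only by Gaussian noise. Existing finite sample bounds require the spectral radius to be at most one, and they lose logarithmic factors in $N$ because the filter is truncated at a growing horizon. We remove both restrictions. For a system of order $n$, a subspace algorithm with the fixed horizon $2n+1$ recovers the system matrices and the Kalman gain with error $O(\sqrt{\log(1/\delta)/N})$, with probability $1-\delta$. Stable, marginally stable and explosive modes may all be present, provided that every explosive eigenvalue has a single Jordan block. The rate is optimal in $N$ and $\delta$. The condition on the eigenvalues is sharp as well: an estimator that is consistent for all systems satisfying it is inconsistent for every system violating it. The main tool is an exact formula for the expected determinant of the sample Gram matrix of the state.
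\end{abstract}

\section{Introduction}\label{sec:intro}
A basic task in control, econometrics and machine learning is to build a predictor of a time series from one of its trajectories. In \emph{stochastic system identification} (SSI), the series is the output of an unknown state-space model
\begin{equation}\label{eq:system}
\begin{aligned}
x_{k+1}&=Ax_k+B\xi_k\\
y_k&=Cx_k+D\xi_k,
\end{aligned}
\end{equation}
driven by unobserved white noise $\xi_k$. The quantities of interest are $A$, $C$ and the Kalman gain $K$. Subspace methods~\cite{vodm} estimate them by a regression of future outputs on past outputs, followed by a singular value decomposition (SVD). Asymptotic normality of such methods is classical when the spectral radius satisfies $\rho(A)<1$~\cite{bauer}. Limit distributions are also known for instrumental variable estimators of scalar ARMA models with stable and explosive roots~\cite{senroy}.

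The first finite sample analysis of SSI is due to Tsiamis and Pappas~\cite{tp19}, and it is our starting point. Their main theorem gives an error of order $\log N/\sqrt N$ when $\rho(A)\le1$, and of order $\sqrt{\log N\log\log N/N}$ when $\rho(A)<1$. It assumes that the Kalman filter starts in steady state. It also needs a past horizon proportional to $\log N$, with a factor that depends on the unknown filter, in order to suppress a truncation bias. Later work covers filter synthesis~\cite{tmp20}, online prediction~\cite{tp23,ghai,ye}, other subspace algorithms~\cite{he} and multiple trajectories~\cite{sun}. These results keep the growing horizon and exclude $\rho(A)>1$. Single-trajectory results for systems with inputs also exclude it~\cite{oymak,sbr,bakshi}. Finite sample bounds for partially observed explosive systems have required either many restarts~\cite{zheng} or a stabilizing controller in the loop~\cite{altawaha}. The survey~\cite{survey} raises both the role of the past horizon and the explosive case as open questions.

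More is known when the state is measured exactly. For non-explosive systems, see~\cite{simchowitz,jedra}. Least squares also succeeds for explosive systems that are \emph{regular}, which means that all eigenvalues outside the unit circle have geometric multiplicity one~\cite{faradonbeh,sarkar}. Without regularity, least squares can be inconsistent~\cite{pm,sarkar}. Other estimators repair this in special cases, such as purely explosive dynamics~\cite{pm} or bounded noise~\cite{hespanhol}. This leaves open whether regularity is a limitation of least squares or of the problem itself.

This paper makes the following contributions.
\begin{itemize}
\item We estimate $A,C,K$ with error $O(\sqrt{\log(1/\delta)/N})$ for regular systems of any spectral radius and any initial covariance (Corollary~\ref{cor:total}). The bound contains no logarithm of $N$ and no truncation bias, and the algorithm needs to know only the order. This improves the rate of~\cite{tp19} for all systems treated there. To our knowledge, it is also the first finite sample guarantee for partially observed explosive systems from one open-loop trajectory.

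\item We prove two-sided persistence of excitation: the sample Gram matrix of the state lies between two multiples of one deterministic matrix, and their ratio does not depend on $N$ (Theorem~\ref{thm:pe}). No gap between the spectrum and the unit circle is needed.

\item We show that the rate cannot be improved (Theorem~\ref{thm:rate}), and that the regular systems form a maximal class on which consistent identification is possible, by any algorithm (Theorem~\ref{thm:maximal}).
\end{itemize}
Our analysis uses the self-normalized martingale bounds of~\cite{abbasi,tp19} and the Carbery--Wright inequality~\cite{cw}. It also borrows the combination of Wick's formula with Borchardt's identity, which Peres and Vir\'ag~\cite{pv} used to study zeros of Gaussian power series. The proofs are given in the Appendix.

\section{Problem formulation}\label{sec:problem}
In~\eqref{eq:system}, the state is $x_k\in\REAL^n$, the output is $y_k\in\REAL^m$, and the noises $\xi_k\sim\mathcal N(0,I_r)$ are i.i.d. The initial state $x_0\sim\mathcal N(0,\Sigma_0)$ is independent of the noises, and $\Sigma_0\succeq0$ is arbitrary. The model of~\cite{tp19}, with independent process and measurement noise, is the case $BD^*=0$.

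We write $\norm{\cdot}$ for the Euclidean and spectral norms, $M^*$ for the conjugate transpose, $M^\dagger$ for the pseudoinverse and $\sigma_i(M)$ for the $i$-th largest singular value. The orthogonal projector onto the row space of $M$ is $\Pi_M=M^\dagger M$. The symbols $c,c_0,c_1,\dots$ denote universal constants.

Given a symmetric matrix $\Xi$, we write the filtering Riccati equation as
\begin{equation}\label{eq:riccati}
\Xi+\mat{A\\C}P\mat{A\\C}^*-\mat{P&0\\0&0}=\mat{K\\I}\bar R\mat{K\\I}^*.
\end{equation}
A solution $(P,K,\bar R)$ is \emph{stabilizing} if $P=P^*$, $\bar R\succ0$ and $\rho(A-KC)<1$. There is at most one such solution (Appendix~\ref{app:real}). For the noise covariance
\[
\Xi_0\triangleq\mat{B\\D}\mat{B\\D}^*,
\]
it gives the steady-state Kalman gain $K$ and the innovation covariance $\bar R$. From now on, $(P,K,\bar R)$ denotes this solution.

\begin{assumption}\label{ass:kalman}
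The order $n$ is known, $(A,C)$ is observable, $(A,B)$ is controllable and $DD^*\succ0$. Equation~\eqref{eq:riccati} with $\Xi=\Xi_0$ has a stabilizing solution, and $(A,K)$ is controllable. \fin
\end{assumption}
When $BD^*=0$, the stabilizing solution exists automatically~\cite{am}. In that case Assumption~\ref{ass:kalman} consists of the hypotheses of~\cite{tp19}, with $\rho(A)\le1$ and $\Sigma_0=P$ deleted. In their place we impose the following condition, which is void when $\rho(A)\le 1$.
\begin{assumption}\label{ass:regular}
Matrix $A$ is regular: each eigenvalue with $|\lambda|>1$ has geometric multiplicity one. \fin
\end{assumption}

The outputs determine the parameters only up to a change of state basis, so the problem is posed as follows.
\begin{problem}[SSI without stability]\label{prob}
Given one output trajectory of~\eqref{eq:system}, compute estimates $\hat A,\hat C,\hat K$. Bound the errors $\norm{\hat A-S^{-1}AS}$, $\norm{\hat C-CS}$ and $\norm{\hat K-S^{-1}K}$, for some invertible $S$, with probability at least $1-\delta$. \fin
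\end{problem}

\section{Subspace Identification Algorithm}\label{sec:alg}
The algorithm has two stages. The first finds the linear combinations of consecutive outputs in which the state cancels, and it estimates their covariance. The second converts this information into $A,C,K$. The conversion is exact at a finite horizon, so the Kalman filter is never truncated.

Fix a horizon $p\ge2n+1$; the choice $p=2n+1$ is always allowed. We observe $y_0,\dots,y_{N+2p-2}$. Let $Y_k$ be the column vector that stacks $y_k,\dots,y_{k+p-1}$, and let $E_k^s$ stack $\xi_k,\dots,\xi_{k+s-1}$. The past and future batch outputs are
\[
Y_-\triangleq\mat{Y_0&\cdots&Y_{N-1}},\qquad Y_+\triangleq\mat{Y_p&\cdots&Y_{p+N-1}}.
\]
The batch states $X_\pm$ and batch noises $E_\pm$ are formed in the same way from $x_k$ and $E^p_k$. Define
\[
\cO_s\triangleq\mat{C\\CA\\\vdots\\CA^{s-1}},\quad
\cT_s\triangleq\mat{D&&&\\CB&D&&\\\vdots&&\ddots&\\CA^{s-2}B&\cdots&CB&D},\quad
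\cR_s\triangleq\mat{A^{s-1}B&\cdots&B},
\]
and abbreviate $\cO=\cO_p$, $\cT=\cT_p$. The controllability Gramian is $\Gamma_s=\Gamma_s(A,B)\triangleq\cR_s\cR_s^*$, with $\Gamma_0=0$. Iterating~\eqref{eq:system} gives
\begin{equation}\label{eq:batch}
Y_\pm=\cO X_\pm+\cT E_\pm,\qquad X_+=A^pX_-+\cR_pE_-.
\end{equation}
Finally, for $q\ge1$ let
\[
\cK_q\triangleq\mat{(A-KC)^{q-1}K&\cdots&K},\qquad G_q\triangleq\cO\cK_q.
\]
This is the Hankel-like matrix of the main theorem of~\cite{tp19}, with future horizon $p$ and past horizon $q$.

\subsection{Regression for Subspace Estimation}
The projector $\cP\triangleq I-\cO\cO^\dagger$ removes the state from $Y_k$. Thus $\cP Y_k=\cP\cT E^p_k$ is stationary for every $A$, with covariance
\[
\Omega\triangleq\cP\cT\cT^*\cP.
\]
To estimate $\cP$ and $\Omega$, we regress $Y_+$ on $Y_-$. The fitted values are $Y_+\Pi_{Y_-}$. Let the columns of $\hat U\in\REAL^{mp\times n}$ be their $n$ leading left singular vectors, and set
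\begin{equation}\label{eq:estimates}
\hat\cP\triangleq I-\hat U\hat U^*,\qquad \hat\Omega\triangleq\frac1N\hat\cP Y_+Y_+^*\hat\cP.
\end{equation}
Taking the SVD of the fitted values is the classical N4SID weighting~\cite{vodm}. In~\cite{tp19} the SVD is applied to the regression coefficients instead.

\subsection{Realization}
Number the block rows of $Y_k$ from $0$ to $p-1$. Let the matrix $L_i$ select block row $i$, and let $J_i$ select block rows $i,\dots,i+n-1$. For $U\in\REAL^{mp\times n}$, put $M_i=(J_0U)^\dagger J_i$ and
\begin{equation}\label{eq:realization}
\begin{gathered}
A(U)=M_1U,\quad C(U)=L_0U,\quad F_1=\mat{M_{n+1}\\L_n}(I-UM_0),\quad F_2=M_n(I-UM_0),\\
\Xi(U,\Omega)=F_1\Omega F_1^*-\diag(F_2\Omega F_2^*,0).
\end{gathered}
\end{equation}
The covariance $\Xi_0$ is in general not identifiable. The next lemma shows that $\Xi(\cO,\Omega)$, which may be indefinite, can be used in its place.
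\begin{lemma}[Exact realization]\label{lem:exact}
Under Assumption~\ref{ass:kalman}, take $U=\cO$ in~\eqref{eq:realization}. Then $A(\cO)=A$ and $C(\cO)=C$. The stabilizing solution of~\eqref{eq:riccati} with $\Xi=\Xi(\cO,\Omega)$ is $(P-\tilde\Sigma,K,\bar R)$, for some matrix $0\preceq\tilde\Sigma\preceq F_2\Omega F_2^*$. \fin
\end{lemma}
Accordingly, the algorithm returns $\hat A=A(\hat U)$ and $\hat C=C(\hat U)$. It then computes the stabilizing solution $(\hat P,\hat K,\hat R)$ of~\eqref{eq:riccati} with the data $\hat A$, $\hat C$ and $\hat\Xi=\Xi(\hat U,\hat\Omega)$, and returns zeros if there is none. It also returns $\hat G_q=\hat U\hat\cK_q$, where $\hat\cK_q$ is built from $\hat A,\hat C,\hat K$. The number of arithmetic operations is linear in $N$.

Estimating the dynamics first and the noise model from residual covariances afterwards is an old idea~\cite{mehra,senroy}, as is obtaining $K$ from covariances through a Riccati equation~\cite{vodm}. Filters that cancel a marginally stable state appear in~\cite{sbr,tp23}. The difficulty here is that $\hat\cP$ is inexact, while the data it multiplies in~\eqref{eq:estimates} may be exponentially large.

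\section{Finite Sample Analysis of Regression}\label{sec:regression}
In this section, we bound the errors of $\hat\cP$ and $\hat\Omega$. The bounds involve two system constants, $\gamma$ and $\mu$, which we introduce first. The constant $\gamma$ quantifies regularity.

\begin{lemma}[Splitting]\label{lem:split}
Let $(A,B)$ be controllable and $A$ regular. There are a state basis and a unit vector $u\in\REAL^r$ such that
\[
A=\mat{A_1&0\\0&A_2},\quad B=\mat{B_1\\B_2},\quad B_2u=0,\quad (A_1,B_1u)\text{ is controllable},\quad\rho(A_2)\le1.
\]
\fin
\end{lemma}
Empty blocks are allowed. In particular, if $\rho(A)\le1$ we may take $A_2=A$ and dispense with $u$. Fix such a splitting, with block sizes $n_1,n_2$, and define in its basis
\begin{equation}\label{eq:gamma}
\bar\Gamma_k\triangleq\diag\big(\Gamma_k(A_1,B_1u),\Gamma_k(A_2,B_2)\big),\qquad
\gamma\triangleq\max_{0\le k<2n}\norm{\bar\Gamma_n^{-1/2}\,\E[x_kx_k^*]\,\bar\Gamma_n^{-1/2}}\ge1.
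\end{equation}

The constant $\mu$ measures how informative the past outputs are about the state. Let $\cQ\triangleq\Pi_{\cP\cT}$ and $\beta\triangleq\norm{\cR_p}+\norm{\cR_p-A^p\cO^\dagger\cT}$. For an integer $\ell\ge p$, set
\begin{equation}\label{eq:mu}
\mu\triangleq\min\big\{\norm{\cQ\cR_p^*v}:\ \norm v=1,\ v^*\Gamma_\ell v\le16\beta^2\big\},
\end{equation}
with $\mu\triangleq\beta$ if the set is empty. In both cases $\mu\le\beta$.
\begin{lemma}[Informative past]\label{lem:mu}
Under Assumption~\ref{ass:kalman}, we have $\mu>0$ for some $\ell\ge p$. One can take $\ell=p$ if no eigenvalue of $A$ is the reciprocal of an eigenvalue of $A-KC$, and in particular if $\rho(A)\le1$. \fin
\end{lemma}
We fix such an $\ell$. It is used only in the analysis.

\begin{theorem}[Regression step analysis]\label{thm:regression}
Let Assumptions~\ref{ass:kalman} and~\ref{ass:regular} hold, and let $\delta\in(0,1)$. For a sufficiently large universal constant $c_1$, define
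\begin{equation}\label{eq:eps}
\eps_s^2\triangleq c_1s\Big(sr+n^3\log(2n)+n^2\log\frac\gamma\delta\Big),\qquad
\cC_1\triangleq\frac{14\big(\beta+\norm\cT\norm{\cO^\dagger}\big)}{\mu}.
\end{equation}
If $N\ge\max\{32\eps_\ell^2,\ \cC_1^2\eps_p^2\}$, then with probability at least $1-2\delta$
\begin{equation}\label{eq:main}
\norm{\hat\cP-\cP}\le\frac{\cC_1\eps_p}{\sqrt N},\qquad
\norm{\hat\Omega-\Omega}\le4\norm\cT^2\frac{\cC_1\eps_p}{\sqrt N},\qquad
\norm{\hat\cP\cO X_+}\le\norm\cT\,\cC_1\eps_p.
\end{equation}
\fin
\end{theorem}

\begin{remark}[Result interpretation]
The quantities $\eps_p,\eps_\ell,\cC_1$ do not depend on $N$. The last inequality in~\eqref{eq:main} therefore says that the part of the state which leaks through $\hat\cP$ has bounded energy over the whole trajectory. The estimated subspace is most accurate in the directions where the state is largest, and this is why $\Omega$ can be estimated from explosive data. \fin
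\end{remark}

\begin{remark}[Uniformity]
The distance from the spectrum of $A$ to the unit circle does not appear in the theorem. If every eigenvalue has geometric multiplicity one, we can take $A_1=A$. For fixed $u$ and $\ell$, the constants $\gamma,\beta$ are then continuous in the system parameters and $\mu$ is lower semicontinuous. Hence one bound covers a whole neighborhood, even if it contains stable, marginally stable and explosive systems. Approaching an irregular system affects $\eps_s$ only logarithmically. For $A=\diag(2,2+t)$ and $BB^*=I$, we have $\log\gamma=O(\log(1/t))$ as $t\downarrow0$. \fin
\end{remark}

The proof of Theorem~\ref{thm:regression} has three parts, which the next subsections outline:
\begin{enumerate}
\item bounding $X_-X_-^*$ from both sides;
\item bounding the projection of the noise onto the regressors;
\item showing that $\hat\cP$ cancels the state.
\end{enumerate}

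\subsection{Two-Sided Persistence of Excitation}
Self-normalized martingale bounds pay for the logarithm of the ratio between an upper and a lower bound on the Gram matrix. With a lower bound of order $NI$, as in~\cite{tp19}, this cost is of order $\log N$ for marginally stable systems and of order $N$ for explosive ones. The next theorem makes it constant.

\begin{theorem}[Two-sided persistence of excitation]\label{thm:pe}
Let $(A,B)$ be controllable and $A$ regular. In the basis of Lemma~\ref{lem:split}, let $V_N=\sum_{k<N}\bar\Gamma_k$. If $N\ge3n^2$ and $\delta\in(0,1)$, then with probability at least $1-\delta$
\[
\frac\alpha\kappa V_N\preceq X_-X_-^*\preceq\alpha V_N,\qquad\text{where}\quad
\alpha=\frac{4n\gamma}\delta,\quad\kappa=(2n)^{c_2n^2}\Big(\frac\gamma\delta\Big)^{3n}.
\]
\fin
\end{theorem}
The Gram matrix does not concentrate when $\rho(A)\ge1$. However, its determinant is a polynomial of degree at most $2n$ in Gaussian variables, so it is rarely much smaller than its mean. We control that mean with the following identity.

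\begin{proposition}[Determinant identity]\label{prop:det}
Let $h_0,\dots,h_M\in\REAL^d$, and let $h_k=0$ for $k>M$. Let $g_0,g_1,\dots$ be i.i.d.\ standard complex Gaussians, with $\E|g_j|^2=1$. If $Z$ has the columns $z_i=\sum_{j\ge0}h_{i+j}g_j$, $0\le i\le M$, then
\[
\E\det(ZZ^*)=\det\E(ZZ^*).
\]
\fin
\end{proposition}
Up to the order of its columns, the state matrix of any single-input system started at zero has this form, whatever its eigenvalues. This handles the block $A_1$. For the block $A_2$, we use the polynomial growth of non-explosive Gramians.

\subsection{Cross-term error}
Combining Theorem~\ref{thm:pe} with the martingale bound of~\cite{tp19} shows that the noise has a bounded component in the row space of the regressors.
\begin{theorem}[Cross terms]\label{thm:cross}
Let $(A,B)$ be controllable and $A$ regular. Let $s\ge1$ and $N\ge16\eps_s^2$, and put
\[
X=\mat{x_0&\cdots&x_{N-1}},\quad E=\mat{E^s_0&\cdots&E^s_{N-1}},\quad E'=\mat{E^s_s&\cdots&E^s_{s+N-1}},\quad Z=\mat{X\\E}.
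\]
With probability at least $1-\delta$, all of the following hold:
\[
\norm{EE^*-NI}\le\eps_s\sqrt N,\quad\norm{E'E'^*-NI}\le\eps_s\sqrt N,\quad\norm{E\Pi_X}\le\eps_s,\quad\norm{E'\Pi_Z}\le\eps_s.
\]
\fin
\end{theorem}

\subsection{Cancellation of the state}
By~\eqref{eq:batch} and Theorem~\ref{thm:cross}, the fitted values equal the matrix $\cO X_+\Pi_{Y_-}$, of rank at most $n$, plus a perturbation of bounded norm. Optimality of the SVD then implies that $\hat\cP\cO X_+\Pi_{Y_-}$ is bounded. To remove the projector, we show that $\sigma_n(X_+\Pi_{Y_-})\ge\mu\sqrt N/4$, while the unexplained part $X_+(I-\Pi_{Y_-})$ has norm at most $\beta\sqrt{2N}$. The past outputs thus need to explain only a fixed fraction of the state, and a fixed horizon is enough for that.

\section{Robustness of Realization}\label{sec:real}
We now pass from $\hat\cP,\hat\Omega$ to the system parameters. In this section, the true system is expressed in a basis in which $\cO$ has orthonormal columns. In that basis, let $A_c=A-KC$, $W=\sum_{j\ge0}A_c^j(A_c^*)^j$ and
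\[
\Lambda\triangleq\max\big\{2,\ \norm{\cO_n^\dagger},\ \norm K,\ \norm P,\ \norm{\bar R^{-1}},\ \norm\cT^2,\ \norm W\big\}.
\]
For an orthogonal matrix $T$, we collect all errors in
\[
\mathrm{err}(T)\triangleq\max\Big\{\norm{\hat A-T^*AT},\ \norm{\hat C-CT},\ \norm{\hat K-T^*K},\ \norm{\hat R-\bar R},\ \sup_{q\ge1}\norm{\hat G_q-G_q}\Big\}.
\]

\begin{theorem}[Realization robustness]\label{thm:real}
Let Assumption~\ref{ass:kalman} hold. Suppose that $\norm{\hat\cP-\cP}\le\eta$ and $\norm{\hat\Omega-\Omega}\le4\norm\cT^2\eta$, where $\eta\le\Lambda^{-c_3}$. Then the estimated Riccati equation has a stabilizing solution, and $\mathrm{err}(T)\le\Lambda^{c_3}\eta$ for some orthogonal $T$. \fin
\end{theorem}

Taking $\eta=\cC_1\eps_p/\sqrt N$ from Theorem~\ref{thm:regression} gives our main result, which solves Problem~\ref{prob}.

\begin{corollary}[Total bounds]\label{cor:total}
Let Assumptions~\ref{ass:kalman} and~\ref{ass:regular} hold, and put $\cC_2=\Lambda^{c_3}\cC_1$. If $N\ge\max\{32\eps_\ell^2,\ \cC_2^2\eps_p^2\}$, then with probability at least $1-2\delta$ there is an orthogonal $T$ such that
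\[
\mathrm{err}(T)\le\cC_2\sqrt{\frac{c_1p\,\big(pr+n^3\log(2n)+n^2\log(\gamma/\delta)\big)}{N}}.
\]
\fin
\end{corollary}

\begin{remark}[Statistical rates]
For a fixed system and $\delta\le1/2$, the error is $O(\sqrt{\log(1/\delta)/N})$ after a burn-in of $O(\log(1/\delta))$ samples. At fixed confidence, the rates compare as follows.
\begin{center}\upshape
\begin{tabular}{l|cccc}
&$\rho(A)<1$&$\rho(A)=1$&$\rho(A)>1$, regular&past horizon\\\hline
\cite{tp19}&$\sqrt{\log N\log\log N/N}$&$\log N/\sqrt N$&no bound&$\Theta(\log N)$\\
Corollary~\ref{cor:total}&$1/\sqrt N$&$1/\sqrt N$&$1/\sqrt N$&$2n+1$
\end{tabular}
\end{center}
Our bound on $\hat G_q-G_q$ holds for all $q$ simultaneously, including the choice $q=\Theta(\log N)$ of~\cite{tp19}. \fin
\end{remark}

\begin{remark}[Systems with inputs]
Suppose that terms $B_uu_k$ and $D_uu_k$ are added to~\eqref{eq:system}, where the inputs $u_k\sim\mathcal N(0,I)$ are observed, i.i.d., and independent of $x_0$ and the noise. Regard $(\xi_k,u_k)$ as the noise and $(y_k,u_k)$ as the output. Substitution in~\eqref{eq:riccati} shows that the enlarged system has the same $P$ and the same closed-loop matrix. Its gain and innovation covariance are
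\[
\mat{K&B_u-KD_u},\qquad\mat{\bar R+D_uD_u^*&D_u\\D_u^*&I}.
\]
It inherits both assumptions, so Corollary~\ref{cor:total} yields $B_u$ and $D_u$ at the same rate. \fin
\end{remark}

\section{Lower Bounds}\label{sec:lower}
In this section, we show that neither the rate nor Assumption~\ref{ass:regular} can be improved. The first claim follows from a standard two-point argument. Take $A,C,K,\bar R$ from any system satisfying our assumptions, and choose $\Delta\in\REAL^{n\times m}$ with $\norm{C\Delta}=1$. Let $\theta_t$ be system~\eqref{eq:system} with $B=(K+t\Delta)\bar R^{1/2}$, $D=\bar R^{1/2}$ and $\Sigma_0=0$. Thus $\theta_0$ is the innovation form of the given system.

\begin{theorem}[Optimality of the rate]\label{thm:rate}
There are $a,t_0>0$ such that $\theta_t$ satisfies Assumptions~\ref{ass:kalman} and~\ref{ass:regular} for $0\le t\le t_0$, and the following holds. Let $\delta\in(0,1/4)$, and suppose that $t=\sqrt{\log(1/(4\delta))/(aN)}$ is at most $t_0$. Under one of $\theta_0$ and $\theta_t$, any given estimator of the basis-independent product $CK$ from $N$ outputs has error at least $t/2$ with probability at least $\delta$. \fin
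\end{theorem}

For the second claim, let $\mathcal S$ be the standard class of Kalman filtering models of order $n$ with $m$ outputs. These are the systems with $BD^*=0$, $DD^*\succ0$, $(A,B)$ controllable, $(A,C)$ detectable and arbitrary $\Sigma_0$. Each has a stabilizing gain $K$~\cite{am}. Let $\mathcal S_{\rm reg}\subset\mathcal S$ consist of the systems with regular $A$. We call an estimator \emph{consistent} at a system if it converges in probability to the Markov parameters $\cO_{2n+1}K$ of that system.

\begin{theorem}[Maximality of the regular class]\label{thm:maximal}
(i) There is an estimator that is consistent at every system in $\mathcal S_{\rm reg}$. (ii) Any such estimator is inconsistent at every system in $\mathcal S\setminus\mathcal S_{\rm reg}$. This remains true for estimators that also observe the states. \fin
\end{theorem}

To see the obstruction, let $A=2I_2$ and $BB^*=I$. The state explodes along a single random direction. Its orthogonal component is a stable autoregression in reverse time, a fact used in~\cite{pm} to analyze least squares. For Gaussian noise, this component is also a stable autoregression in forward time. The trajectory is therefore typical of a regular system with eigenvalues $2$ and $1/2$. Theorem~\ref{thm:maximal} does not rule out learning an irregular system when prior knowledge excludes these regular alternatives.

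\section{Discussion and Future Work}
The stability restriction and the logarithmic factors in earlier bounds are not inherent to SSI. The only spectral obstruction is an explosive eigenvalue with several Jordan blocks. Our guarantees concern the algorithm of Section~\ref{sec:alg}, and we make no new claim about the unweighted algorithm of~\cite{tp19}. Theorems~\ref{thm:pe} and~\ref{thm:cross} do not refer to any algorithm, so they may be useful for other subspace methods and for online prediction.

Several questions remain. We proved optimality in $N$ and $\delta$ only. The powers of $n$ in~\eqref{eq:eps} and the exponent $c_3$ have not been optimized, and $\cC_2$ can be large for poorly observable or poorly excited systems. The proofs use Gaussian noise. Finally, we assume exact arithmetic. For an explosive system, resolving the noise in the last samples takes a number of digits proportional to $N$, and it would be useful to understand the effect of limited precision.

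\begin{thebibliography}{99}\small
\bibitem{vodm} P.~Van Overschee and B.~De Moor, \emph{Subspace Identification for Linear Systems}. Kluwer, 1996.
\bibitem{bauer} D.~Bauer, M.~Deistler, and W.~Scherrer, ``Consistency and asymptotic normality of some subspace algorithms for systems without observed inputs,'' \emph{Automatica}, vol.~35, 1999.
\bibitem{senroy} S.~Sen Roy and S.~Bhattacharya, ``Asymptotic distribution of the estimated parameters of an ARMA$(p,q)$ process in the presence of explosive roots,'' \emph{Applicationes Mathematicae}, vol.~39, 2012.
\bibitem{tp19} A.~Tsiamis and G.~J. Pappas, ``Finite sample analysis of stochastic system identification,'' in \emph{IEEE CDC}, 2019.
\bibitem{tmp20} A.~Tsiamis, N.~Matni, and G.~J. Pappas, ``Sample complexity of Kalman filtering for unknown systems,'' in \emph{L4DC}, 2020.
\bibitem{tp23} A.~Tsiamis and G.~J. Pappas, ``Online learning of the Kalman filter with logarithmic regret,'' \emph{IEEE Trans. Automatic Control}, vol.~68, 2023.
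\bibitem{ghai} U.~Ghai, H.~Lee, K.~Singh, C.~Zhang, and Y.~Zhang, ``No-regret prediction in marginally stable systems,'' in \emph{COLT}, 2020.
\bibitem{ye} L.~Ye, A.~Zhang, M.~Chi, B.~Du, and J.~Hu, ``Online learning of Kalman filtering: From output to state estimation,'' arXiv:2603.27159, 2026.
\bibitem{he} J.~He, I.~Ziemann, C.~R. Rojas, S.~J. Qin, and H.~Hjalmarsson, ``Finite sample analysis of open-loop subspace identification methods,'' arXiv:2501.16639, 2025.
\bibitem{sun} S.~Sun, W.~Hu, and X.~Wang, ``Finite sample analysis of subspace identification for stochastic systems,'' arXiv:2501.18853, 2025.
\bibitem{oymak} S.~Oymak and N.~Ozay, ``Non-asymptotic identification of LTI systems from a single trajectory,'' in \emph{ACC}, 2019.
\bibitem{sbr} M.~Simchowitz, R.~Boczar, and B.~Recht, ``Learning linear dynamical systems with semi-parametric least squares,'' in \emph{COLT}, 2019.
\bibitem{bakshi} A.~Bakshi, A.~Liu, A.~Moitra, and M.~Yau, ``A new approach to learning linear dynamical systems,'' in \emph{STOC}, 2023.
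\bibitem{zheng} Y.~Zheng and N.~Li, ``Non-asymptotic identification of linear dynamical systems using multiple trajectories,'' \emph{IEEE Control Systems Letters}, vol.~5, 2021.
\bibitem{altawaha} A.~Al-Tawaha, M.~Jin, and K.~F. Aljanaideh, ``Finite-time Markov-parameter identification of LTI systems using non-causal FIR models: A unified framework for stable and unstable systems,'' arXiv:2605.24393, 2026.
\bibitem{survey} A.~Tsiamis, I.~Ziemann, N.~Matni, and G.~J. Pappas, ``Statistical learning theory for control: A finite-sample perspective,'' \emph{IEEE Control Systems Magazine}, vol.~43, 2023.
\bibitem{simchowitz} M.~Simchowitz, H.~Mania, S.~Tu, M.~I. Jordan, and B.~Recht, ``Learning without mixing: Towards a sharp analysis of linear system identification,'' in \emph{COLT}, 2018.
\bibitem{jedra} Y.~Jedra and A.~Proutiere, ``Finite-time identification of stable linear systems: Optimality of the least-squares estimator,'' in \emph{IEEE CDC}, 2020.
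\bibitem{faradonbeh} M.~K.~S. Faradonbeh, A.~Tewari, and G.~Michailidis, ``Finite time identification in unstable linear systems,'' \emph{Automatica}, vol.~96, 2018.
\bibitem{sarkar} T.~Sarkar and A.~Rakhlin, ``Near optimal finite time identification of arbitrary linear dynamical systems,'' in \emph{ICML}, 2019.
\bibitem{pm} P.~C.~B. Phillips and T.~Magdalinos, ``Inconsistent VAR regression with common explosive roots,'' \emph{Econometric Theory}, vol.~29, 2013.
\bibitem{hespanhol} P.~Hespanhol and A.~Aswani, ``Statistical consistency of set-membership estimator for linear systems,'' arXiv:1903.07552, 2019.
\bibitem{abbasi} Y.~Abbasi-Yadkori, D.~P\'al, and C.~Szepesv\'ari, ``Improved algorithms for linear stochastic bandits,'' in \emph{NeurIPS}, 2011.
\bibitem{cw} A.~Carbery and J.~Wright, ``Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\REAL^n$,'' \emph{Mathematical Research Letters}, vol.~8, 2001.
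\bibitem{pv} Y.~Peres and B.~Vir\'ag, ``Zeros of the i.i.d.\ Gaussian power series: A conformally invariant determinantal process,'' \emph{Acta Mathematica}, vol.~194, 2005.
\bibitem{am} B.~D.~O. Anderson and J.~B. Moore, \emph{Optimal Filtering}. Prentice-Hall, 1979.
\bibitem{mehra} R.~K. Mehra, ``On the identification of variances and adaptive Kalman filtering,'' \emph{IEEE Trans. Automatic Control}, vol.~15, 1970.
\bibitem{hk} K.~Hoffman and R.~Kunze, \emph{Linear Algebra}, 2nd ed. Prentice-Hall, 1971.
\bibitem{lm} B.~Laurent and P.~Massart, ``Adaptive estimation of a quadratic functional by model selection,'' \emph{Annals of Statistics}, vol.~28, 2000.
\bibitem{mania} H.~Mania, S.~Tu, and B.~Recht, ``Certainty equivalence is efficient for linear quadratic control,'' in \emph{NeurIPS}, 2019.
\bibitem{tsybakov} A.~B. Tsybakov, \emph{Introduction to Nonparametric Estimation}. Springer, 2009.
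\end{thebibliography}

\appendix
\numberwithin{lemma}{section}
\numberwithin{theorem}{section}
\numberwithin{equation}{section}

\section{Persistence of Excitation}\label{app:pe}
This section proves Lemma~\ref{lem:split}, Proposition~\ref{prop:det} and Theorem~\ref{thm:pe}. We use two known results.

\begin{theorem}[Carbery--Wright~\cite{cw}]\label{thm:cw}
Let $f$ be a nonzero real polynomial of degree at most $d$ in finitely many independent standard Gaussians. Then $\mathbb P(|f|\le t\,\E|f|)\le c_0d\,t^{1/d}$ for all $t>0$. \fin
\end{theorem}

\begin{theorem}[Borchardt's identity, see~\cite{pv}]\label{thm:borchardt}
For variables $s_1,\dots,s_d,t_1,\dots,t_d$, with $\per$ denoting the permanent,
\[
\det\Big[\frac1{1-s_at_b}\Big]_{a,b}\ \per\Big[\frac1{1-s_at_b}\Big]_{a,b}=\det\Big[\frac1{(1-s_at_b)^2}\Big]_{a,b}.
\]
\fin
\end{theorem}

\subsection*{Proof of Lemma~\ref{lem:split}}
Let $\pi$ be the minimal polynomial of $A$. If $\pi'$ is a proper monic divisor of $\pi$, then $\pi'(A)B\ne0$, since otherwise controllability would give $\pi'(A)=0$. Choose a unit vector $u$ outside the finitely many proper subspaces $\ker\pi'(A)B$. The minimal polynomial of the vector $Bu$ is then $\pi$. By the cyclic decomposition theorem~\cite[Section~7.2]{hk}, the subspace $\mathrm{span}\{A^jBu:j\ge0\}$ generated by such a vector has an $A$-invariant complement. Let $A_1$ and $A_2$ be the restrictions of $A$ to the subspace and to its complement.

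The characteristic polynomial of $A_1$ is $\pi$, so every eigenvalue of $A_2$ is also an eigenvalue of $A_1$. It therefore has geometric multiplicity at least two in $A$, and regularity gives $\rho(A_2)\le1$. \qed

\subsection*{Proof of Proposition~\ref{prop:det}}
Let $H=\mat{h_0&\cdots&h_M}$. Then $ZZ^*=H[S_{kl}]_{k,l\le M}H^*$, where $S_{kl}=\sum_{i=0}^{\min(k,l)}g_{k-i}\bar g_{l-i}$. By the Cauchy--Binet formula, it suffices to show that
\begin{equation}\label{eq:minors}
\E\det[S_{k_al_b}]_{a,b=1}^d=\det[\E S_{k_al_b}]_{a,b=1}^d
\end{equation}
for all indices $k_a,l_b\ge0$. Consider the formal power series $g(s)=\sum_kg_ks^k$ and $\bar g(t)=\sum_l\bar g_lt^l$. We have
\[
\sum_{k,l}S_{kl}s^kt^l=\frac{g(s)\bar g(t)}{1-st},\qquad\sum_{k,l}\E S_{kl}\,s^kt^l=\frac1{(1-st)^2}.
\]
The left side of~\eqref{eq:minors} is thus the coefficient of $\prod_as_a^{k_a}t_a^{l_a}$ in
\[
\E\det\Big[\frac{g(s_a)\bar g(t_b)}{1-s_at_b}\Big]=\det\Big[\frac1{1-s_at_b}\Big]\ \E\prod_ag(s_a)\bar g(t_a)=\det\Big[\frac1{1-s_at_b}\Big]\per\Big[\frac1{1-s_at_b}\Big],
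\]
where the last step is Wick's formula for complex Gaussians. The right side of~\eqref{eq:minors} is the same coefficient in $\det[(1-s_at_b)^{-2}]$. They agree by Theorem~\ref{thm:borchardt}. \qed

\medskip
The next lemma treats the non-explosive block. Let $X_2$ consist of the last $n_2$ rows of $X_-$.
\begin{lemma}[Non-explosive block]\label{lem:block}
Let $n_2\ge1$ and $N\ge3n^2$. For any deterministic orthogonal projector $\Pi$ on $\REAL^N$ of rank at most $2n_1$,
\[
\E\det\big(X_2(I-\Pi)X_2^*\big)\ge(2n)^{-cn^2}\det\sum_{k<N}\Gamma_k(A_2,B_2).
\]
\fin
\end{lemma}
\begin{proof}
In this proof, $x_k$ and $\Gamma_k$ refer to the second block. Put $b=\lfloor N/(3n^2)\rfloor$ and $h=nb$, so that $3nh\le N\le6nh=6n^2b$. Both sides of the claim scale in the same way under a change of basis, so we may assume $\Gamma_h=I$.

\textbf{Step 1: Growth of the Gramian.} Let $F=A_2^b$. Its eigenvalues $\lambda_1,\dots,\lambda_{n_2}$ lie in the closed unit disk. Newton interpolation and the Cayley--Hamilton theorem give
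\[
F^j=\sum_{i<n_2}d_{ji}\prod_{l=1}^{i}(F-\lambda_lI).
\]
Here $d_{ji}$ is the sum of the $\binom ji$ monomials of degree $j-i$ in $\lambda_1,\dots,\lambda_{i+1}$. For $j<6n^2$, it follows that $F^j$ is a combination of $I,F,\dots,F^{n-1}$ whose coefficients have absolute sum at most $\sum_{i<n}\binom ji2^i\le(12n^2)^n$. Hence
\[
F^j\Gamma_b(F^*)^j\preceq(12n^2)^{2n}\sum_{i<n}F^i\Gamma_b(F^*)^i=(12n^2)^{2n}\Gamma_h.
\]
Summing over $j<6n^2$ gives $\Gamma_N\preceq\omega I$, where $\omega=6n^2(12n^2)^{2n}$. Since $A_2^h(A_2^*)^h\preceq\Gamma_{2h}\preceq\Gamma_N$, we also have $\norm{A_2^h}\le\sqrt\omega$.

\textbf{Step 2: Subsampling.} For $0\le t<h$, the sets $I_t=\{t+h,t+2h,\dots,t+2nh\}$ are disjoint subsets of $\{0,\dots,N-1\}$. The vectors in $\ker\Pi$ supported on $I_t$ form a space of dimension at least $2n-2n_1\ge n_2$. Let $O_t\in\REAL^{N\times n_2}$ have orthonormal columns in this space. Then $I-\Pi\succeq\sum_tO_tO_t^*$.

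Given $x_t$, the increments $x_{t+ih}-A_2^hx_{t+(i-1)h}$, $1\le i\le 2n$, are independent standard Gaussian vectors. Up to a constant, they are obtained from the stacked vector $(x_k)_{k\in I_t}$ by a block bidiagonal matrix of norm at most $1+\sqrt\omega\le2\sqrt\omega$. The stacked vector therefore has covariance at least $I/(4\omega)$. Since $O_t$ has orthonormal columns, so does the vector of all entries of the square Gaussian matrix $X_2O_t$.

\textbf{Step 3: Determinants.} The number $|\det X_2O_t|$ is the product of the distances of each column from the span of the previous ones. Given the previous columns, this distance is at least the absolute value of a Gaussian variable of variance at least $1/(4\omega)$. For a real standard Gaussian $g$ and any $a\in\REAL$, the variable $|a+g|$ stochastically dominates $|g|$, and $\E\log g^2>-\log4$. Thus $\E\log(\det X_2O_t)^2\ge-n_2\log(16\omega)$. By Jensen's inequality and concavity of $\log\det$,
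\[
\log\E\det\big(X_2(I-\Pi)X_2^*\big)\ge\E\log\det\sum_{t<h}X_2O_tO_t^*X_2^*\ge n_2\log\frac h{16\omega}.
\]
On the other hand, $\sum_{k<N}\Gamma_k\preceq6nh\omega I$. The claim follows because $(96n\omega^2)^{n_2}\le(2n)^{cn^2}$.
\end{proof}

\subsection*{Proof of Theorem~\ref{thm:pe}}
\textbf{Step 1: Mean of the Gram matrix.} Let $\Sigma_k=\E x_kx_k^*$. By~\eqref{eq:gamma}, $\Sigma_k\preceq\gamma\bar\Gamma_n$ for $k<2n$, and in particular $\Gamma_n\preceq\gamma\bar\Gamma_n$. We have the recursions
\[
\Sigma_{k+n}=A^n\Sigma_k(A^*)^n+\Gamma_n,\qquad\bar\Gamma_{k+n}=A^n\bar\Gamma_k(A^*)^n+\bar\Gamma_n,
\]
and $\bar\Gamma_k$ is increasing. Induction gives $\Sigma_k\preceq\gamma\bar\Gamma_k$ for all $k\ge n$. For $k<n$ we use $\Sigma_k\preceq\gamma\bar\Gamma_{k+n}$. Summing, $\E X_-X_-^*\preceq2\gamma V_N$.

\textbf{Step 2: Mean of the determinant.} We claim that
\begin{equation}\label{eq:meandet}
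\E\det(X_-X_-^*)\ge(2n)^{-cn^2}\det V_N.
\end{equation}
If $n_1=0$, this is Lemma~\ref{lem:block}. Otherwise let $g_k=u^*\xi_k$, and condition on $x_0$ and all the vectors $\xi_k-ug_k$, which are independent of $g$. Since $B_2u=0$, this fixes $X_2$. The first $n_1$ rows of $X_-$ equal a fixed matrix plus $Z(g)$, where column $k$ of $Z(g)$ is $\sum_{j<k}A_1^{k-1-j}B_1u\,g_j$.

Each $n\times n$ minor $f$ of $X_-$ is now a polynomial in $g$ of degree at most $n_1$. Its homogeneous part of degree $n_1$, say $f_{\rm top}(g)=\sum_{|\nu|=n_1}a_\nu g^\nu$, is the corresponding minor of $\mat{Z(g)\\X_2}$. Let $\tilde g$ be an independent standard complex Gaussian sequence. By orthogonality of the Hermite polynomials in $g$ and of the monomials in $\tilde g$,
\[
\E_g\,f(g)^2\ge\sum_{|\nu|=n_1}\nu!\,a_\nu^2=\E_{\tilde g}\,|f_{\rm top}(\tilde g)|^2.
\]
Sum over the minors by Cauchy--Binet, take a Schur complement, and remove the conditioning. With $\tilde Z=Z(\tilde g)$, we obtain
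\[
\E\det(X_-X_-^*)\ge\E\Big[\det(\tilde Z\tilde Z^*)\det\big(X_2(I-\Pi_{\tilde Z})X_2^*\big)\Big],
\]
where the second factor is $1$ if $n_2=0$. Let $\Pi$ project onto the span of the real and imaginary parts of the rows of $\tilde Z$. Then $\Pi\succeq\Pi_{\tilde Z}$, the rank of $\Pi$ is at most $2n_1$, and $\Pi$ is independent of $X_2$. Conditionally on $\tilde g$, Lemma~\ref{lem:block} therefore bounds the mean of the second factor from below. For the first factor, reverse the columns and apply Proposition~\ref{prop:det} with $h_k=A_1^{N-2-k}B_1u$, $0\le k\le N-2$. This gives $\E\det(\tilde Z\tilde Z^*)=\det\sum_{k<N}\Gamma_k(A_1,B_1u)$, and~\eqref{eq:meandet} follows.

\textbf{Step 3: Eigenvalues.} Let $\Psi=V_N^{-1/2}X_-X_-^*V_N^{-1/2}$. By Step~1 and Markov's inequality, $\tr\Psi\le\alpha$ with probability at least $1-\delta/2$. By~\eqref{eq:meandet} and Theorem~\ref{thm:cw} with $d=2n$,
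\[
\det\Psi\ge\Big(\frac\delta{4c_0n}\Big)^{2n}(2n)^{-cn^2}
\]
with probability at least $1-\delta/2$. On both events, $\lambda_{\max}(\Psi)\le\alpha$ and $\lambda_{\min}(\Psi)\ge\alpha^{1-n}\det\Psi\ge\alpha/\kappa$, provided that $c_2$ is large enough. \qed

\section{Proof of Theorem~\ref{thm:cross}}
We use the following martingale bound, which builds on~\cite{abbasi}.
\begin{theorem}[Theorem~3 in~\cite{tp19}]\label{thm:sn}
Fix $j\ge0$ and a deterministic $V\succ0$. Suppose that column $k$ of $H$, $0\le k<N$, is a function of $x_0,\xi_0,\dots,\xi_{j+k-1}$. Let $F=\mat{E_j^s&\cdots&E^s_{j+N-1}}$. With probability at least $1-\delta$,
\[
\norm{(V+HH^*)^{-1/2}HF^*}^2\le8s\Big(\log\frac{s5^r}\delta+\frac12\log\det(I+V^{-1}HH^*)\Big).
\]
\fin
\end{theorem}
When $HH^*\succeq V$, the quantity $\norm{F\Pi_H}^2$ is at most twice the left side. Below we intersect five events, each of probability at least $1-\delta/5$, and we take $c_1$ sufficiently large.

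\textbf{Step 1: Noise covariances.} For a unit vector $v\in\REAL^{sr}$, the Gaussian vector $E^*v$ is a moving average with $s$ terms. Its covariance has trace $N$ and norm at most $s$. For nonnegative weights $a_i$ and independent standard Gaussians $g_i$, Lemma~1 of~\cite{lm} states that $|\sum_ia_i(g_i^2-1)|\le2\norm a\sqrt t+2t\max_ia_i$ with probability at least $1-2e^{-t}$. With this probability,
\[
\big|\norm{E^*v}^2-N\big|\le2\sqrt{sNt}+2st.
\]
Take $t=sr\log9+\log(10/\delta)$ and a union bound over a $1/4$-net of the sphere with at most $9^{sr}$ points. Then $\norm{EE^*-NI}\le4\sqrt{sNt}+4st\le\eps_s\sqrt N$. The same argument applies to $E'$.

\textbf{Step 2: States.} Since $N\ge16\eps_s^2\ge3n^2$, Theorem~\ref{thm:pe} applies at confidence $\delta/5$. It gives $V\preceq XX^*\preceq\kappa V$ for a deterministic $V\succ0$, where
\[
n\log(4\kappa)\le c\big(n^3\log(2n)+n^2\log(\gamma/\delta)\big).
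\]
Hence $\log\det(I+V^{-1}XX^*)\le n\log(2\kappa)$. Theorem~\ref{thm:sn} with $H=X$ and $j=0$ yields $\norm{E\Pi_X}\le\eps_s$.

\textbf{Step 3: States and past noises.} Let $D_0=\diag(XX^*,NI)$. In the matrix $D_0^{-1/2}ZZ^*D_0^{-1/2}-I$, the upper left block is zero. By Steps~1 and~2, the other blocks have norm at most $\eps_s/\sqrt N\le1/4$. Therefore $\frac12D_0\preceq ZZ^*\preceq\frac32D_0$. For $V'=\frac12\diag(V,NI)$, it follows that
\[
ZZ^*\succeq V',\qquad\log\det(I+V'^{-1}ZZ^*)\le n\log(4\kappa)+sr\log4.
\]
Theorem~\ref{thm:sn} with $H=Z$ and $j=s$ yields $\norm{E'\Pi_Z}\le\eps_s$. \qed

\section{Analysis of the Regression Step}\label{app:regression}
\subsection*{Proof of Lemma~\ref{lem:mu}}
Let $\phi$ be the characteristic polynomial of $A-KC$. For a monic polynomial $\psi$ of degree $n$, write $\tilde\psi(t)=t^n\psi(1/t)$. We first prove that
\begin{equation}\label{eq:claim}
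\cQ\cR_p^*v=0,\quad\psi(A^*)v=0,\quad\phi\text{ and }\tilde\psi\text{ coprime}\quad\Longrightarrow\quad v=0.
\end{equation}
The first condition means that $\cO a_0+\cT\cR_p^*v=0$ for some $a_0$. Put $v_j=(A^*)^{p-j}v$. The condition then says that the input $B^*v_{j+1}$, applied from the state $a_0$, produces zero output:
\[
a_{j+1}=Aa_j+BB^*v_{j+1},\qquad0=Ca_j+DB^*v_{j+1},\qquad0\le j<p.
\]
By~\eqref{eq:riccati}, $BB^*=P-APA^*+K\bar RK^*$ and $DB^*=\bar RK^*-CPA^*$. In terms of $b_j=a_j-Pv_j$ and $e_j=\bar RK^*v_{j+1}$, the two relations become $b_{j+1}=Ab_j+Ke_j$ and $0=Cb_j+e_j$. Hence
\[
e_j=-C(A-KC)^jb_0=\bar RK^*(A^*)^{p-1-j}v,\qquad0\le j<p.
\]
Consider the linear map $t^j\mapsto e_j$ on polynomials of degree less than $2n$. By the two expressions for $e_j$, it vanishes on $t^i\phi$ and on $t^i\tilde\psi$ for $0\le i<n$. These $2n$ polynomials are linearly independent, since $\phi$ has degree $n$ and is coprime to $\tilde\psi$. Thus $e_j=0$ for $j<2n$, and the recursion given by $\phi$ extends this to all $j<p$. Controllability of $(A,K)$ now gives $v=0$, which proves~\eqref{eq:claim}.

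If no eigenvalue of $A$ is the reciprocal of one of $A-KC$, apply~\eqref{eq:claim} with the characteristic polynomial of $A$. It shows that $\cQ\cR_p^*$ is injective, so $\mu>0$ for $\ell=p$.

In general, suppose that $\mu=0$ for all $\ell$. The compact sets $\{v:\norm v=1,\ \cQ\cR_p^*v=0,\ v^*\Gamma_\ell v\le16\beta^2\}$ are then nonempty and nested, so they have a common point $v$. It satisfies $\sum_j\norm{B^*(A^*)^jv}^2<\infty$. Since $\Gamma_n\succ0$, this implies $(A^*)^jv\to0$. So $\psi(A^*)v=0$ for some monic $\psi$ of degree $n$ with all roots in the open unit disk. Then $\tilde\psi$ has no roots in that disk, while $\phi$ has all its roots there. By~\eqref{eq:claim}, $v=0$, which is a contradiction. \qed

\subsection*{Proof of Theorem~\ref{thm:regression}}
Write $\eps=\eps_p$, $\tau=\norm\cT$, $\Pi=\Pi_{Y_-}$ and $\eta=\cC_1\eps/\sqrt N\le1$. Note that $\eps\le\mu\sqrt N/(14\beta)\le\sqrt N/14$.

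\textbf{Step 1: The two events.} Apply Theorem~\ref{thm:cross} with $s=p$. By~\eqref{eq:batch}, the rows of $Y_-$ are combinations of the rows of $X_-$ and $E_-$. With probability at least $1-\delta$, we therefore have
\begin{equation}\label{eq:event}
\norm{E_\pm E_\pm^*-NI}\le\eps\sqrt N,\quad\norm{E_\pm}\le\sqrt{2N},\quad\norm{E_-\Pi_{X_-}}\le\eps,\quad\norm{E_+\Pi}\le\eps.
\end{equation}
Apply it again with $s=\ell$ and with $N'=N+p-\ell$ columns. This is allowed since $N'\ge N/2\ge16\eps_\ell^2$. Let $X,E$ be the matrices in this second application. The last $N'$ columns of $X_+$ form the matrix $A^\ell X+\cR_\ell E$. Hence, with probability at least $1-\delta$,
\begin{equation}\label{eq:longgram}
X_+X_+^*\succeq\cR_\ell E(I-\Pi_X)E^*\cR_\ell^*\succeq\big(N'-\eps_\ell\sqrt{N'}-\eps_\ell^2\big)\Gamma_\ell\succeq\frac N4\Gamma_\ell.
\end{equation}
The rest of the proof is deterministic, on these two events.

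\textbf{Step 2: The past explains a fraction of the state.} Let $\mathcal D=\cR_p-A^p\cO^\dagger\cT$. From~\eqref{eq:batch}, $X_+=A^p\cO^\dagger Y_-+\mathcal DE_-$, so
\begin{equation}\label{eq:unexplained}
\norm{X_+(I-\Pi)}\le\norm{\mathcal D}\sqrt{2N}\le\beta\sqrt{2N}.
\end{equation}
Fix a unit vector $v$ and let $a=\norm{v^*X_+\Pi}$. If $v^*\Gamma_\ell v>16\beta^2$, then~\eqref{eq:longgram} and~\eqref{eq:unexplained} give $a^2\ge2\beta^2N\ge\mu^2N$.

Otherwise $\norm{\cQ\cR_p^*v}\ge\mu$. Since $\cP Y_-=\cP\cT E_-$, the rows of $\cQ E_-$ lie in the row space of $Y_-$. Therefore
\[
v^*X_+\Pi E_-^*\cQ=v^*X_+E_-^*\cQ=v^*\cR_pE_-E_-^*\cQ+v^*A^pX_-\Pi_{X_-}E_-^*\cQ.
\]
Moreover, $\norm{v^*A^pX_-}\le\norm{v^*X_+}+\norm{\cR_p}\sqrt{2N}\le a+\beta\sqrt{2N}$. Taking norms and using~\eqref{eq:event},
\[
a\sqrt{2N}\ge\mu N-\beta\eps\sqrt N-\eps\big(a+\beta\sqrt{2N}\big).
\]
It follows that $2a\sqrt N\ge\mu N-3\beta\eps\sqrt N\ge\mu N/2$. Combining the two cases,
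\begin{equation}\label{eq:explained}
\sigma_n(X_+\Pi)\ge\mu\sqrt N/4.
\end{equation}

\textbf{Step 3: Subspace error.} By~\eqref{eq:batch} and~\eqref{eq:event}, $\norm{Y_+\Pi-\cO X_+\Pi}\le\tau\eps$. Weyl's inequality gives
\begin{equation}\label{eq:gap}
\norm{\hat\cP Y_+\Pi}=\sigma_{n+1}(Y_+\Pi)\le\tau\eps,\qquad\sigma_n(Y_+\Pi)\ge\sigma_n(\cO)\mu\sqrt N/4-\tau\eps.
\end{equation}
Thus $\norm{\hat\cP\cO X_+\Pi}\le2\tau\eps$, and~\eqref{eq:explained} gives $\norm{\hat\cP\cO}\le8\tau\eps/(\mu\sqrt N)$. The projectors $\hat\cP$ and $\cP$ have equal rank, so
\[
\norm{\hat\cP-\cP}=\norm{\hat\cP\cO\cO^\dagger}\le\frac{8\tau\norm{\cO^\dagger}\eps}{\mu\sqrt N}\le\eta.
\]
Using~\eqref{eq:unexplained} and $\mu\le\beta$, we also get
\[
\norm{\hat\cP\cO X_+}\le2\tau\eps+\norm{\hat\cP\cO}\,\beta\sqrt{2N}\le14\tau\eps\beta/\mu\le\tau\cC_1\eps.
\]

\textbf{Step 4: Covariance error.} Write $\hat\cP Y_+=\cP\cT E_++\Delta$, where $\Delta=\hat\cP\cO X_++(\hat\cP-\cP)\cT E_+$. By Step~3,
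\[
\norm\Delta\le\frac{\tau\eps}\mu\big(14\beta+8\sqrt2\,\tau\norm{\cO^\dagger}\big)\le\tau\eta\sqrt N.
\]
Expanding~\eqref{eq:estimates} and using $\eps/\sqrt N\le\eta/14$, we conclude that
\[
\norm{\hat\Omega-\Omega}\le\tau^2\big(\eps/\sqrt N+2\sqrt2\,\eta+\eta^2\big)\le4\tau^2\eta.
\]
\qed

\section{Analysis of the Realization Step}\label{app:real}
We first verify that~\eqref{eq:riccati} has at most one stabilizing solution. Given two of them, subtract the equations. Multiply by $\mat{I&-K_1}$ on the left and by $\mat{I&-K_2}^*$ on the right. This gives $P_1-P_2=(A-K_1C)(P_1-P_2)(A-K_2C)^*$. Iterating, $P_1=P_2$, and $P$ determines $\bar R$ and $K$.

\subsection*{Proof of Lemma~\ref{lem:exact}}
For $0\le i\le n+1$ we have $J_i\cO=\cO_nA^i$, so $M_i\cO=A^i$. This proves $A(\cO)=A$, and $C(\cO)=C$ is immediate. It also shows that $F_1\cO=0$ and $F_2\cO=0$, so $F_i\Omega F_i^*$ is the covariance of $F_iY_0$.

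We have $M_iY_0=x_i+\nu_i$, where $\nu_i=\cO_n^\dagger\cT_nE_i^n$. The vector $\tilde x=x_n-A^nM_0Y_0$ depends only on $\xi_0,\dots,\xi_{n-1}$. Let $\tilde\Sigma$ be its covariance. From~\eqref{eq:realization},
\[
F_1Y_0=\mat{A\\C}\tilde x+\mat{B\\D}\xi_n+\mat{\nu_{n+1}\\0},\qquad F_2Y_0=\tilde x+\nu_n.
\]
In each sum the terms are independent, and $\nu_n$ and $\nu_{n+1}$ have the same covariance. Hence $\tilde\Sigma\preceq F_2\Omega F_2^*$, and
\[
\Xi(\cO,\Omega)=\Xi_0+\mat{A\\C}\tilde\Sigma\mat{A\\C}^*-\diag(\tilde\Sigma,0).
\]
Substituting this in~\eqref{eq:riccati} completes the proof. \qed

\subsection*{Proof of Theorem~\ref{thm:real}}
Write $a\lesssim b$ if $a\le\Lambda^cb$ for a universal $c$. Numerical factors are absorbed because $\Lambda\ge2$. The proof uses a fixed number of such estimates. By choosing $c_3$ large, we can therefore make each quantity that is $\lesssim\eta$ smaller than any required fixed power of $1/\Lambda$.

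\textbf{Step 1: Bounds for $A$, $C$ and $\Xi$.} The largest principal angle between the ranges of $\hat U$ and $\cO$ has sine at most $\eta$. Hence $\norm{\hat U-\cO T}\le\sqrt2\eta$ for some orthogonal $T$. An orthogonal change of state basis preserves $\Lambda$, so we may assume $T=I$.

Since $\sigma_n(J_0\cO)\ge1/\Lambda$, the formula $M^\dagger=(M^*M)^{-1}M^*$ gives $\norm{(J_0\hat U)^\dagger-\cO_n^\dagger}\lesssim\eta$. Each matrix in~\eqref{eq:realization} is built by a fixed number of sums, products and transposes from $U$, $(J_0U)^\dagger$, $\Omega$ and matrices of norm one. Thus $A$, $C$ and $\Xi=\Xi(\cO,\Omega)$ have norm $\lesssim1$, and
\[
\norm{\hat A-A},\ \norm{\hat C-C},\ \norm{\hat\Xi-\Xi}\lesssim\eta.
\]
By Lemma~\ref{lem:exact}, the matrix $P_0=P-\tilde\Sigma$ also has norm $\lesssim1$.

\textbf{Step 2: Stability.} We have $A_cWA_c^*=W-I$ and $I\preceq W\preceq\Lambda I$. If $\norm{F-A_c}\lesssim\eta$, then $FWF^*\preceq W-I/2$. Consequently
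\begin{equation}\label{eq:stable}
\sum_{j\ge0}F^j(F^*)^j\preceq2\Lambda I,\qquad\norm{F^j}^2\le\Lambda\Big(1-\frac1{2\Lambda}\Big)^j,\qquad\sum_{j\ge0}\norm{F^j}\lesssim1.
\end{equation}

\textbf{Step 3: Bounds for $K$ and $\bar R$.} We use a fixed point argument, as is usual for Riccati perturbations (see~\cite{mania}). Let $\mathcal M(\Delta)$ be the left side of~\eqref{eq:riccati} with the data $\hat A,\hat C,\hat\Xi$, evaluated at $P_0+\Delta$. Put
\[
\Theta=\mat{I&-K\\0&I},\qquad F=\hat A-K\hat C,\qquad H=\Theta\mathcal M(0)\Theta^*-\diag(0,\bar R).
\]
With exact data, $H$ would vanish by Lemma~\ref{lem:exact}. So Step~1 gives $\norm H\lesssim\eta$. In block form,
\[
\Theta\mathcal M(\Delta)\Theta^*=\mat{H_{11}+F\Delta F^*-\Delta&S_\Delta\\S_\Delta^*&R_\Delta},\qquad
\begin{aligned}S_\Delta&=H_{12}+F\Delta\hat C^*,\\R_\Delta&=\bar R+H_{22}+\hat C\Delta\hat C^*.\end{aligned}
\]
Consider the ball of symmetric matrices with $\norm\Delta\le4\Lambda\norm H$. On it, $\norm{S_\Delta}\lesssim\norm H$ and $\norm{R_\Delta-\bar R}\lesssim\norm H$. Hence $R_\Delta\succeq I/(2\Lambda)$ and $\norm{S_\Delta R_\Delta^{-1}S_\Delta^*}\le\norm H$. By~\eqref{eq:stable}, the continuous map
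\[
\Delta\mapsto\sum_{j\ge0}F^j\big(H_{11}-S_\Delta R_\Delta^{-1}S_\Delta^*\big)(F^*)^j
\]
sends the ball into itself. By Brouwer's theorem it has a fixed point $\Delta$. At this point, the upper left block above equals $S_\Delta R_\Delta^{-1}S_\Delta^*$. This says that
\[
\hat P=P_0+\Delta,\qquad\hat K=K+S_\Delta R_\Delta^{-1},\qquad\hat R=R_\Delta
\]
solve the estimated Riccati equation. We have $\norm{\hat K-K}\lesssim\eta$ and $\norm{\hat R-\bar R}\lesssim\eta$. Step~2 then applies to $\hat A_c=\hat A-\hat K\hat C$, so this is the unique stabilizing solution.

\textbf{Step 4: Bounds for $G_q$.} By telescoping and~\eqref{eq:stable},
\[
\sum_{j\ge0}\norm{\hat A_c^j-A_c^j}\le\norm{\hat A_c-A_c}\sum_{j\ge0}\norm{\hat A_c^j}\sum_{j\ge0}\norm{A_c^j}\lesssim\eta.
\]
Hence $\norm{\hat\cK_q-\cK_q}\lesssim\eta$ and $\norm{\cK_q}\lesssim1$, uniformly in $q$. Therefore $\norm{\hat U\hat\cK_q-\cO\cK_q}\lesssim\eta$. \qed

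\section{Proofs of the Lower Bounds}
\subsection*{Proof of Theorem~\ref{thm:rate}}
Let $K_t=K+t\Delta$. Choose $t_0$ so that, for $0\le t\le t_0$, the pair $(A,K_t)$ is controllable and the powers of $A-K_tC$ decay at a uniform geometric rate. Then $(0,K_t,\bar R)$ is the stabilizing solution for $\theta_t$, and both assumptions hold.

Under $\theta_t$, the law of $y_k$ given the past is $\mathcal N(Cx_k^t,\bar R)$, where $x_0^t=0$ and $x_{k+1}^t=Ax_k^t+K_t(y_k-Cx_k^t)$. Under $\theta_0$, the difference $d_k=x_k^t-x_k^0$ satisfies
\[
d_{k+1}=(A-K_tC)d_k+t\Delta\bar R^{1/2}\xi_k.
\]
By the chain rule, the Kullback--Leibler divergence between the two output laws is
\[
\mathrm{KL}=\frac12\sum_{k<N}\E\norm{\bar R^{-1/2}Cd_k}^2\le aNt^2,
\]
for some $a>0$ independent of $N$ and $t$. By the Bretagnolle--Huber inequality~\cite[Chapter~2]{tsybakov}, the two error probabilities of any test sum to at least $\frac12e^{-\mathrm{KL}}\ge2\delta$. The two values of $CK$ are at distance $t$. Applying the inequality to the test that picks the value nearest to the estimate proves the claim. \qed

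\subsection*{Proof of Theorem~\ref{thm:maximal}, part (i)}
Take $p=2n+1$, and let $\hat n$ be the number of singular values of $Y_+\Pi_{Y_-}$ above $N^{1/4}$. If $1\le\hat n\le n$, run the algorithm with order $\hat n$ and return $\hat G_1$. Otherwise return zero.

Fix a system in $\mathcal S_{\rm reg}$. For every $\Sigma_0$, the vector $(y_0,\dots,y_{n-1},x_n)$ is a nondegenerate Gaussian. Given this vector, the law of the later outputs does not depend on $\Sigma_0$. The laws of the infinite output sequence for different $\Sigma_0$ are therefore mutually absolutely continuous, and it suffices to prove consistency for $\Sigma_0=P$.

In that case, the outputs are the zero-state response of $I+C(zI-A)^{-1}K$ to i.i.d.\ innovations with law $\mathcal N(0,\bar R)$. Pass to a minimal realization, of order $n'\le n$, by restricting to the reachable subspace of $(A,K)$ and factoring out its unobservable part. These subspaces are invariant under both $A$ and $A-KC$, so regularity and closed-loop stability are preserved.

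If $n'\ge1$, the minimal innovation form satisfies Assumptions~\ref{ass:kalman} and~\ref{ass:regular}. Then~\eqref{eq:gap} gives $\mathbb P(\hat n=n')\to1$, and Corollary~\ref{cor:total} gives consistency. If $n'=0$, the Markov parameters vanish and the outputs are i.i.d. Then $\norm{Y_+\Pi_{Y_-}}\le\norm{Y_+Y_-^*}/\sigma_{mp}(Y_-)$ is bounded in probability, so $\mathbb P(\hat n=0)\to1$. \qed

\subsection*{Proof of Theorem~\ref{thm:maximal}, part (ii)}
Suppose that an estimator, which may use the states, is consistent at an irregular system $\theta\in\mathcal S$. We construct $\theta'\in\mathcal S_{\rm reg}$ at which it is inconsistent. Along some deterministic subsequence, the estimator converges almost surely under $\theta$ to the Markov parameters of $\theta$. Call this event $\mathcal E$.

\textbf{Step 1: The direction of explosion.} Write $A=\diag(A_s,A_e)$, where $\rho(A_s)\le1$ and all eigenvalues of $A_e\in\REAL^{d\times d}$ lie outside the unit circle. Partition $x_k$ and $B$ accordingly. By controllability,
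\[
z=\lim_{k\to\infty}A_e^{-k}x_k^e=x_0^e+\sum_{j\ge0}A_e^{-1-j}B_e\xi_j
\]
is a nondegenerate Gaussian vector. The sequence $(x_0,\xi_0,\xi_1,\dots)$ is a linear function of $z$ plus a Gaussian sequence independent of $z$. This decomposition defines the conditional law $\mathbb P^w$ given $z=w$ for every $w\in\REAL^d$. The set $\mathcal B=\{w:\mathbb P^w(\mathcal E)<1\}$ has Lebesgue measure zero.

For almost every polynomial $\pi$ of degree less than $d$, the matrix $\pi(A_e)$ is invertible, so $\pi(A_e)w\notin\mathcal B$ for almost every $w$. By Fubini's theorem, there is a $w_0$ such that $\pi(A_e)w_0\notin\mathcal B$ for almost every $\pi$. The linear map $\pi\mapsto\pi(A_e)w_0$ is onto the cyclic subspace $\mathcal V=\mathrm{span}\{A_e^jw_0:j\ge0\}$. Hence $\mathcal B\cap\mathcal V$ is a null set within $\mathcal V$. Since $A$ is irregular, $A_e$ has no cyclic vector, and so $\dim\mathcal V<d$.

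Let $L=\mat{0&L_e}$, where $L_e$ has full row rank and kernel $\mathcal V$. Then $LA=JL$ for a matrix $J$ with all eigenvalues outside the unit circle. Let $\mathbb P'$ be the Gaussian conditional law given $L_ez=0$. It is the mixture of the laws $\mathbb P^w$ over a nondegenerate Gaussian on $\mathcal V$. Therefore $\mathbb P'(\mathcal E)=1$.

\textbf{Step 2: The conditioned process is a linear system.} We compute $\mathbb P'$ as a Doob transform. Define
\[
\Sigma=\sum_{j\ge1}J^{-j}LBB^*L^*(J^*)^{-j}\succ0,\qquad H=L^*\Sigma^{-1}L,\qquad M=(I+B^*HB)^{-1/2}.
\]
Under $\theta$, given $(x_0,\xi_0,\dots,\xi_{k-1})$, the vector $J^kL_ez$ has law $\mathcal N(Lx_k,\Sigma)$. By Bayes' rule, the law of $(x_0,\xi_0,\dots,\xi_{k-1})$ under $\mathbb P'$ has density proportional to $\exp(-x_k^*Hx_k/2)$ with respect to its law under $\theta$. In particular, $x_0$ is still a centered Gaussian. Comparing $k$ with $k+1$, the density of $\xi_k$ given the past is proportional to
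\[
\exp\Big(-\tfrac12\norm\xi^2-\tfrac12(Ax_k+B\xi)^*H(Ax_k+B\xi)\Big).
\]
Thus $\xi_k=-M^2B^*HAx_k+M\xi_k'$, where under $\mathbb P'$ the $\xi_k'$ are i.i.d.\ standard Gaussian and independent of $x_0$. Since $DB^*=0$, we have $DM=D$. So $\mathbb P'$ is the law of the system $\theta'$ with matrices
\[
A'=A-BM^2B^*HA=(I+BB^*H)^{-1}A,\qquad B'=BM,\qquad C'=C,\qquad D'=D.
\]

\textbf{Step 3: The new system is regular.} We have $B'D^*=BD^*=0$. The pair $(A',B')$ is controllable, because it arises from $(A,B)$ by state feedback and an invertible change of input. On the $A$-invariant subspace $\ker L=\REAL^{n-d}\oplus\mathcal V$, the maps $A'$ and $A$ agree. The identity $J\Sigma J^*=\Sigma+LBB^*L^*$ gives $L(I+BB^*H)=J\Sigma J^*\Sigma^{-1}L$, and hence
\[
LA'=\Sigma(J^*)^{-1}\Sigma^{-1}L.
\]
So $A'$ is stable on the quotient by $\ker L$. Every eigenvector of $A'$ with $|\lambda|\ge1$ thus lies in the complexification of $\ker L$ and is an eigenvector of $A$. It follows that $(A',C)$ is detectable. Since $\mathcal V$ is cyclic, it also follows that $A'$ is regular. Hence $\theta'\in\mathcal S_{\rm reg}$, and $A'$ has exactly $\dim\mathcal V<d$ eigenvalues outside the unit circle.

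\textbf{Step 4: The Markov parameters differ.} For a system in $\mathcal S$, stability of $A-KC$ implies that all unobservable modes of $(A,C)$ and all uncontrollable modes of $(A,K)$ are stable. A minimal realization of $C(zI-A)^{-1}K$ therefore keeps all the explosive eigenvalues of $A$, with multiplicity. By Step~3, the transfer functions of $\theta$ and $\theta'$ are different. Both have order at most $n$, so their first $2n$ Markov parameters cannot all agree. Since $\mathbb P'(\mathcal E)=1$, under $\theta'$ a subsequence of the estimator converges almost surely to the wrong value. \qed

\end{document}
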